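# Mapping Bayesian Networks to Boltzmann Machines with a Spectral Gap Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Myllymäki mapped Bayesian networks to two-layer Boltzmann machines whose optimal states solve the maximum a posteriori (MAP) problem. His theorem gives no rate of convergence, and we show that his machine can be exponentially slower than sequential simulated annealing. We give a mapping of polynomial size that has a rate guarantee. It applies to every discrete network with positive conditional probabilities, and uses auxiliary nodes in both layers. For all evidence and all temperatures $T\le1$, one fixed machine preserves the MAP states and reproduces the tempered posterior to a prescribed relative error. Its spectral gap per parallel sweep is at least $N'/K$ times the gap per step of the sequential process. Here $N'$ is the number of free variables, and $K$ is polynomial in the largest numbers of parents, children and values of a variable. The factor $K$ does not depend on the temperature, the probabilities or the size of the network.

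## 1 Introduction

Simulated annealing on a Bayesian network changes one variable at a time, while a two-layer Boltzmann machine can update a whole layer at once. Myllymäki [17, Proposition 5.2] proved that every network has such a machine whose states of maximal consensus solve the MAP problem for any evidence. The purpose of the mapping was speed, but the speedup was supported only by simulations.

Later representation theorems reproduce the whole distribution and economize on hidden nodes [20, 6, 16], and there are many quadratizations, which preserve the optimum [5]. These results concern equilibrium and optimal states, and do not bound the time needed to reach them. Experiments show that auxiliary nodes create new barriers and can slow annealing severely [19, 7].

The known results on dynamics answer other questions. Guo, Kara and Zhang [11] compare layerwise updates with random updates of the *same* machine. For pairwise binary models, Fukushima-Kimura et al. [10] prove that a fully parallel process mixes rapidly at high temperature and converges under logarithmic cooling. Distributed samplers [9] apply to general local models, but their processors run programs that evaluate conditional probabilities and resolve conflicts. Amico et al. [2] compile individual update rules to pairwise hardware and run them in an externally specified order. We know of no earlier mapping of general networks to a single machine whose own dynamics provably keeps pace with the sequential process at low temperatures.

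We construct such a mapping for networks with positive probabilities, measuring speed by the spectral gap. Let each variable have at most $q$ values, $k-1$ parents and $\Delta-1$ children. Proposition 5.4 shows that at every temperature $T\le1$, one sweep of our machine is worth at least $N'/K$ sequential steps, where
$$K=O\big(\Delta^4k^3q^3\log(2\Delta)\log q\big).$$
For bounded $\Delta,k,q$, this is the linear speedup sought in [17]. In general, any loss is at most polynomial in the size of the network. The price is a polynomially larger machine. Section 6 shows that the machine of [17] can lose a factor exponential in $1/T$, and that treating the cliques separately can lose a factor exponential in $\Delta$.

Several ingredients are borrowed. The pattern nodes adapt those of [17]. Computing by a random walk among states of equal energy is Bennett's idea [4], and equalizing the weights of the stages of such a walk is the idea of umbrella sampling [18]. The analysis uses a variance decomposition in the manner of [13], the detectability lemma [1, 3], and the annealing argument of Holley and Stroock [12].

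## 2 Bayesian networks

Consider a network on variables $U_1,\dots,U_N$, where $U_i$ has $q_i\ge2$ values. The *clique* $C_a$ consists of $U_a$ and its parents. We assume that all conditional probabilities are positive. For a configuration $c$ of $C_a$, let $V_a(c)$ be the logarithm of the corresponding conditional probability. The probability of a full configuration $u$ is then $e^{V(u)}$, where $V(u)=\sum_aV_a(u_{C_a})$.

Let $m$ be the total number of conditional probabilities, $q=\max q_i$ and $k=\max|C_a|$. Variable $U_i$ lies in $\Delta_i$ cliques, and $\Delta=\max\Delta_i$. Two distinct variables are *neighbors* if they share a clique, so each has fewer than $\Delta k$ neighbors. Constants in $O(\cdot)$ are absolute unless we say otherwise.

## 3 The MAP problem and simulated annealing

Suppose that evidence fixes some variables and leaves $N'\ge1$ of them free. A *MAP state* maximizes $V$ among the configurations that agree with the evidence. On these configurations put $\pi(u)=\pi_T(u)\propto e^{V(u)/T}$, so that $\pi_1$ is the posterior.

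The *spectral gap* of a chain $P$ that is reversible for $\pi$ is the infimum, over nonconstant $g$, of
$$\frac{\sum_{\{u,u'\}}\pi(u)P(u,u')\,(g(u)-g(u'))^2}{\operatorname{Var}_\pi g}.$$

**Definition 3.1** A *sequential process* is a Markov chain, reversible for $\pi_T$, which in each step picks a free variable uniformly at random and changes no other variable. Its gap is denoted by $\gamma_{\rm seq}(T)$.

The Metropolis, Barker and heat-bath rules are all covered. Write $u\sim u'$ if the two configurations differ in exactly one variable. Summing over unordered pairs, set
$$\mathcal E_\pi(g)=\sum_{u\sim u'}\min\{\pi(u),\pi(u')\}\,(g(u)-g(u'))^2,\qquad \gamma=\tfrac12N'\gamma_{\rm seq}(T).$$
Then
$$\gamma\le1,\qquad \gamma\operatorname{Var}_\pi g\le\mathcal E_\pi(g).\tag{1}$$
For the first inequality, let $g$ indicate the least probable value of one free variable. The second holds because reversibility gives $\pi(u)P(u,u')\le\min\{\pi(u),\pi(u')\}/N'$.

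We shall twice need to discard improbable states that are easy to leave.

**Lemma 3.2** Let $\mu$ be a positive distribution on a finite set $S$, let $S_0\subseteq S$, and let $\eta\le1/4$. Suppose that $\varphi:S\setminus S_0\to S$ satisfies $\mu(\varphi^{-1}(s))\le\eta\mu(s)$ for all $s$. Then $\mu(S_0)\ge1-\eta$, and with $\mu_0=\mu(\cdot\mid S_0)$,
$$\operatorname{Var}_\mu f\le2\mu(S_0)\operatorname{Var}_{\mu_0}f+4\sum_{s\notin S_0}\mu(s)\big(f(s)-f(\varphi(s))\big)^2.$$

*Proof:* Summing the hypothesis over $s$ gives the first claim. For the second, assume that $f$ has mean zero under $\mu_0$. Let $A$ and $B$ be the sums of $\mu f^2$ outside and inside $S_0$, and let $D$ be the sum in the statement. Then $A\le2D+2\eta(A+B)$, so $A\le4D+B$. Hence $\operatorname{Var}_\mu f\le A+B\le2B+4D$. □

The first application makes every domain size a power of two.

**Lemma 3.3** Let $\eta\le1/4$ and $h_i=\lceil\log_2q_i\rceil$. The domains can be enlarged to sizes $2^{h_i}$, and the potentials extended to $\tilde m\le m^{1.3}$ entries, so that the following holds for all evidence and all $T\le1$. The MAP states are unchanged, the new distribution satisfies $(1-\eta)\pi(u)\le\tilde\pi(u)\le\pi(u)$ on the original configurations, and
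$$\gamma\operatorname{Var}_{\tilde\pi}g\le4\,\mathcal E_{\tilde\pi}(g).\tag{2}$$

*Proof:* Let each new value of $U_i$ act like its first original value, except that $\ln(Nq/\eta)$ is subtracted from $V_i$. Let $\varphi$ replace the first new value in a configuration by that original value. This multiplies $\tilde\pi$ by at least $Nq/\eta$, and each configuration has at most $Nq$ preimages. Now apply Lemma 3.2 and (1).

The size bound follows from $2^{h_i}\le q_i^{1.3}$. This is immediate for $q_i=2$ and for $h_i\ge5$, and the other cases follow by checking $q_i=3,5,9$. □

## 4 Boltzmann machines

A *two-layer machine* has binary nodes, a consensus
$$C(s)=\sum_{\{v,v'\}}w_{vv'}s_vs_{v'}+\sum_v\theta_vs_v,$$
and no arcs within a layer. Some nodes may be clamped. At temperature $T$ its equilibrium distribution is $\mu(s)\propto e^{C(s)/T}$.

A *sweep* updates the whole second layer and then the whole first layer by the usual logistic rule, that is, from the conditional distributions of $\mu$. The first layer then follows a reversible chain $P$ with $\langle f,Pf\rangle=\|\mathbb E[f\mid\text{second layer}]\|^2$, where norms are taken in $L^2(\mu)$. We denote its gap by $\gamma_{\rm par}(T)$.

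Partition each layer into *groups*. For a group $\alpha$, let $\Pi_\alpha$ be conditional expectation given all nodes outside $\alpha$, and let $Q_\alpha=I-\Pi_\alpha$. Two groups are *adjacent* if an arc joins them. The projections of nonadjacent groups commute. The next statement is the detectability lemma [1], and we include the proof of [3] in our setting.

**Lemma 4.1** Suppose that each group in layer $j$ is adjacent to at most $d_j$ groups, and that $\operatorname{Var}_\mu f\le A\sum_\alpha\|Q_\alpha f\|^2$ for all $f$. Then $\gamma_{\rm par}\ge1/(1+Ad_1d_2)$.

*Proof:* Let $f_0$ be a function of the first layer with mean zero. List the groups of that layer as $\alpha_1,\dots,\alpha_\ell$ and put $f_j=\Pi_{\alpha_j}f_{j-1}$. Then $f_\ell=\mathbb E[f_0\mid\text{second layer}]$, and $Q_{\alpha_j}f_\ell=0$ for all $j$.

For a group $\beta$ of the second layer we have $Q_\beta f_0=0$. At step $j$, the norm $\|Q_\beta f_j\|$ grows by at most $\|f_j-f_{j-1}\|$, and it does not grow unless $\alpha_j$ is adjacent to $\beta$. By Cauchy–Schwarz and Pythagoras,
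$$\|f_\ell\|^2\le A\sum_\beta\|Q_\beta f_\ell\|^2\le Ad_1d_2\sum_j\|f_j-f_{j-1}\|^2=Ad_1d_2\big(\|f_0\|^2-\|f_\ell\|^2\big).$$
Rearranging gives the claim. □

## 5 Solving the MAP problem by Boltzmann machines

Fix $0<\varepsilon\le1/2$, put $\eta=\varepsilon/2$, and apply Lemma 3.3. Until Proposition 5.4, the symbols $V,\pi,q_i,q$ refer to the enlarged network. Thus the values of $U_i$ are the binary strings of length $h_i$. Put
$$h=\max h_i,\qquad y=\lceil\log_2(6h\Delta^2k)\rceil .$$

In our machine a variable can change without meeting an extra barrier, provided that in each of its cliques exactly the old and the new pattern are switched on. This coincidence would normally be exponentially rare in $\Delta$. Control nodes arrange it one clique at a time, and compensate for the entropy lost at each step.

**Feature nodes** lie in the first layer. Variable $U_i$ has a node $x_{i,p}$ for every binary string $p$ of length less than $h_i$. For a value $\sigma$, let
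$$d_i(\sigma)=\#\{r: x_{i,\sigma_1\cdots\sigma_{r-1}}\ne\sigma_r\}.$$
This is an affine function of the $h_i$ nodes on the *path* of $\sigma$. Exactly one value $u_i$ has $d_i(u_i)=0$, and we say that the state *encodes* $u=(u_i)$. Evidence is entered by clamping the path of the observed value. Nodes off the path of $u_i$ are called *spare*.

For each $r=1,\dots,h_i$, exactly one value has a single mismatch, located at digit $r$. We call it the $r$th *rival*. It first differs from $u_i$ at digit $r$, and its last $h_i-r$ digits are read from spare nodes.

**Pattern nodes** lie in the second layer. Each configuration $c$ of $C_a$ has a node $b_{a,c}$, which contributes
$$\lambda_{a,c}\,b_{a,c}\,(1-d_a(c))$$
to the consensus. Here $d_a(c)=\sum_{U_i\in C_a}d_i(c_i)$ and $\lambda_{a,c}=V_a(c)+\lambda^*$.

**Control nodes** lie in both layers. Each control node $v$ has an affine *deficit* $\delta_v(s)$ and contributes $-\beta_vs_v\delta_v(s)$. List the cliques containing $U_i$ as $a_1,\dots,a_{\Delta_i}$. For each $0\le r\le h_i$ and $1\le t\le\Delta_i$, with $a=a_t$, we create the following nodes of *index* $(i,r,t)$.

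1. *Test nodes*, in the first layer. The deficit of a test is the number of its conditions that fail.
   - If $r=0$, there is a test for each value $\sigma$ of $U_i$. Its conditions are $b_{a,c}=0$ for all $c$ with $c_i\ne\sigma$.
   - If $r\ge1$, there is a test for each pair $\{c,c'\}$ that differs only in $U_i$, and first at digit $r$. Its conditions are $b_{a,c}=1$, $b_{a,c'}=1$, and $b_{a,c''}=0$ for every other $c''$ that agrees with $c$ outside $U_i$.
   - If $t>1$, every test has the further condition $z_{i,r,t-1}=1$.
2. One *link node* $z_{i,r,t}$, in the second layer. Its deficit is 1 minus the number of active tests of its index.
3. *Ballast nodes*, in the first layer, each with deficit $1-z_{i,r,t}$. There are $h_i+y$ of them if $(r,t)=(0,\Delta_i)$, and $h_i$ otherwise.

Let $n$ be the total number of nodes, $M=\ln(n/\eta)$ and $J=h+y+2$. Set
$$\beta_{\rm ballast}=M,\qquad\beta_{\rm link}=(\Delta-t+1)JM,\qquad\beta_{\rm test}=(\Delta-t+1)JM+M,$$
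and choose $\lambda^*$ so that $\min\lambda_{a,c}=M+kq^2(\Delta J+1)M$. The consensus is quadratic, and all arcs run between the layers. We call this the *controlled machine* of the network.

A pattern node is *faulty* if it is off and $d_a(c)=0$, or if it is on and $d_a(c)\ge2$. A control node is faulty if it is on and has positive deficit. A state without faulty nodes is *legal*.

Pattern nodes with $d_a(c)=1$ are never faulty, and we call them *coins*. In each of its cliques, $U_i$ owns $h_i$ coins. The $r$th is obtained from the encoded pattern by replacing $u_i$ with its $r$th rival. When no pattern node is faulty, the following holds.

> (∗) At most one test of index $(i,r,t)$ has all its conditions on pattern nodes satisfied. For $r=0$, such a test exists exactly when all coins of $U_i$ in $a_t$ are off. For $r\ge1$, it exists exactly when the $r$th of these coins is on and the others are off.

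Indeed, for $r=0$ the encoded pattern is on, which forces $\sigma=u_i$. The active patterns with $c_i\ne u_i$ are precisely the active coins of $U_i$. For $r\ge1$, one of $c,c'$ differs from $u$ in $U_i$, so it is a coin of $U_i$. Both therefore agree with $u$ elsewhere, and the conditions force the other one to be the encoded pattern.

**Lemma 5.1** A legal state encoding $u$ has consensus $V(u)+N\lambda^*$. In any other state, some pattern or control node can be flipped with a gain of at least $M$.

*Proof:* By (∗), every active control node of a legal state has deficit zero. Coins contribute nothing either, which proves the first claim.

A pattern node occurs in at most $kq^2$ tests. Flipping a faulty one therefore gains at least $\lambda_{a,c}-kq^2(\Delta J+1)M\ge M$. Switching off a faulty test gains at least $\beta_{\rm test}-\beta_{\rm link}=M$, and switching off a faulty ballast node gains $M$.

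If only links are faulty, then by (∗) at most one test of each index is on. Switching off a faulty link affects at most one active test of the next index and at most $h+y$ ballast nodes. It gains at least $JM-M-(h+y)M=M$. □

We next describe the legal states that encode a given $u$. Let $\omega_i$ record the spare nodes, coins, links and ballast nodes of $U_i$, and which of its indices have an active test. By (∗), the legality conditions on different $\omega_i$ are independent. The states therefore form a product $W=\prod_iW_i$.

For fixed $i$ and $r$, call the sequence
$$\text{test }1,\ \text{link }1,\ \dots,\ \text{test }\Delta_i,\ \text{link }\Delta_i$$
the $r$th *arm*. Its active members form an initial segment. At most one arm has active members, because different arms require different coins in $a_1$.

Fix the state $\xi$ of the spare nodes, and sort the elements of $W_i$ with this $\xi$ into *classes* according to the active segment. The classes form a tree consisting of $h_i+1$ paths of length $2\Delta_i$, joined at the empty segment. Each class is a cube. Its coordinates are the coins in the cliques not yet tested and the ballast nodes of the active links.

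Put $Z=q_i^{\Delta_i}$. A class has $Z/q_i$ elements if its segment has odd length, and $Z$ elements otherwise. The one exception is the end of arm 0, which has $2^yZ$ elements. There we say that $U_i$ is *at rest*. Hence $|W_i|$ does not depend on $u$. For each $\xi$, at most $3h\Delta Z$ elements are not at rest, and there are at most $2^{y+1}Z$ elements in all. Under the uniform distribution on $W$ it follows that
$$\Pr[U_i\text{ not at rest}]\le\frac1{2\Delta k},\qquad\Pr[\text{all neighbors of }U_i\text{ at rest}]\ge\frac12.\tag{3}$$

We use three kinds of *internal edges* in $W_i$:

- the edges of each class;
- a matching of size $Z/q_i$ between any two consecutive classes, obtained by flipping a test or a link;
- flips of a spare node while $U_i$ is at rest.

The last kind preserves legality because all coins of $U_i$ are then off. Each internal edge flips one node, and leaves $u$ and every other $\omega_j$ unchanged. For a function $F$ on $W_i$, let $D(F)$ be the sum of its squared differences over the internal edges, divided by $|W_i|$.

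Finally, let $\sigma\ne u_i$ first differ from $u_i$ at digit $r$. Let $R_\sigma\subseteq W_i$ be the set on which arm $r$ is fully active and $\sigma$ is the $r$th rival. The latter condition holds for a fraction $2^{r-h_i}$ of the $\xi$. Put $K_0=\Delta^3kq^2h$.

**Lemma 5.2** Under the uniform distribution on $W_i$,
$$\operatorname{Var}F\le O(\Delta^2qh)\,D(F),\qquad\sum_{\sigma\ne u_i}\big(\mathbb E[F\mid R_\sigma]-\mathbb EF\big)^2\le O(K_0)\,D(F).$$

*Proof:* Write $F_X$ for the mean of $F$ on $X$. For a cube $X$, the Efron–Stein inequality [8] gives $\sum_X(F-F_X)^2\le S_X$, where $S_X$ is the sum of squared differences over its edges. Let $X,Y$ be consecutive classes, and let $S_{XY}$ be the corresponding sum over their matching. Summing over the matched pairs gives
$$(Z/q_i)(F_X-F_Y)^2\le3(S_X+S_{XY}+S_Y).$$

Let $I(\xi)$ be the rest class with spare state $\xi$, and let $S(\xi)$ be the sum over all internal edges that keep $\xi$ fixed. Any class $X$ with this spare state is at most $4\Delta$ steps from $I(\xi)$. By Cauchy–Schwarz,
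$$(F_X-F_{I(\xi)})^2\le24\Delta q\,S(\xi)/Z.\tag{4}$$
The union $I$ of the rest classes is a cube containing at least half of $W_i$. Hence
$$\operatorname{avg}_\xi(F_{I(\xi)}-F_I)^2\le2D(F).\tag{5}$$

Split $F-F_I$ into $F-F_X$, $F_X-F_{I(\xi)}$ and $F_{I(\xi)}-F_I$, where $X$ is the class of the argument. The first term has mean square at most $D(F)$. The second vanishes at rest, so by (4) its mean square is at most $72\Delta^2qh\,D(F)$. Together with (5), this gives
$$\mathbb E(F-F_I)^2\le O(\Delta^2qh)\,D(F),\tag{6}$$
which implies the first claim.

Let $X_r(\xi)$ be the last class of arm $r$. We have $\operatorname{avg}_\xi S(\xi)\le2^{y+1}Z\,D(F)$. Jensen's inequality, (4) and (5) now give
$$\sum_{\sigma\neq u_i}(F_{R_\sigma}-F_I)^2\le\sum_{r=1}^{h_i}2^{h_i-r}\operatorname{avg}_\xi(F_{X_r(\xi)}-F_I)^2\le O(\Delta q^22^y)\,D(F).$$
Here $\Delta q^22^y=O(K_0)$. By (6), we may replace $F_I$ with $\mathbb EF$. □

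Let $u\sim u'$ differ in $U_i$. Let $R(u,u')$ be the set of legal states encoding $u$ in which $\omega_i\in R_{u'_i}$ and all neighbors of $U_i$ are at rest. By (3) and the class sizes,
$$|R(u,u')|\ge|W|/(2^{y+1}q).\tag{7}$$

In such a state, each clique containing $U_i$ has exactly two active patterns, those of $u$ and $u'$. Flip the feature node at which the paths of $u_i$ and $u_i'$ part. This exchanges the encoded value and its rival, so no pattern node becomes faulty. No deficit changes, because deficits do not involve feature nodes. The flip is therefore a bijection from $R(u,u')$ to $R(u',u)$. We call these pairs of states *switching edges*.

Let $\mu_0$ be $\mu$ conditioned on legality. By Lemma 5.1, $\mu_0(u,\omega)=\pi(u)/|W|$. Let $\mathcal E_0(f)$ be the sum of $\min\{\mu_0(s),\mu_0(s')\}(f(s)-f(s'))^2$ over all internal and switching edges.

**Lemma 5.3** For $T\le1$ and every $f$, we have $\gamma\operatorname{Var}_{\mu_0}f\le O(K_0)\,\mathcal E_0(f)$.

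*Proof:* A subscript $u$ denotes conditioning on the encoded configuration. Let $D_i^u$ be $D$ applied to $f$ as a function of $\omega_i$, averaged over the other $\omega_j$. The internal edges contribute $\sum_u\pi(u)\sum_iD_i^u$ to $\mathcal E_0(f)$.

Put $g(u)=\mathbb E_uf$, so that
$$\operatorname{Var}_{\mu_0}f=\sum_u\pi(u)\operatorname{Var}_uf+\operatorname{Var}_\pi g.$$
The Efron–Stein inequality and Lemma 5.2 give
$$\operatorname{Var}_uf\le O(\Delta^2qh)\sum_iD_i^u.\tag{8}$$
In view of (2) and $\gamma\le1$, it remains to prove $\mathcal E_\pi(g)\le O(K_0)\mathcal E_0(f)$.

Let $H_i$ be the event that all neighbors of $U_i$ are at rest. By (3),
$$(g(u)-\mathbb E_u[f\mid H_i])^2\le2\operatorname{Var}_u\mathbb E_u[f\mid\omega_j:\ U_j\text{ a neighbor of }U_i].$$
Take the orthogonal decomposition $f=\sum_Bf_B$ on the product $W$, indexed by sets $B$ of variables [8]. The last variance is the sum of $\mathbb E_uf_B^2$ over the nonempty sets $B$ of neighbors of $U_i$. Each $B$ occurs for at most $\Delta k$ indices $i$. Thus
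$$\sum_i(g(u)-\mathbb E_u[f\mid H_i])^2\le2\Delta k\operatorname{Var}_uf.\tag{9}$$

Put $A(u,u')=\mathbb E_u[f\mid R(u,u')]$. The function $F(\omega_i)=\mathbb E_u[f\mid H_i,\omega_i]$ has mean $\mathbb E_u[f\mid H_i]$, and its mean on $R_{u_i'}$ is $A(u,u')$. Jensen's inequality and (3) give $D(F)\le2D_i^u$. We apply the second part of Lemma 5.2 to $F$, and use (8) and (9) for each of the fewer than $q$ alternative values. This yields
$$\sum_{u':\,u'\sim u}(g(u)-A(u,u'))^2\le O(K_0)\sum_iD_i^u.\tag{10}$$

The switching bijection $s\mapsto s'$ and (7) give
$$(A(u,u')-A(u',u))^2\le\frac{2^{y+1}q}{|W|}\sum_{s\in R(u,u')}(f(s)-f(s'))^2,\tag{11}$$
where $2^{y+1}q=O(K_0)$. Now write
$$g(u)-g(u')=[g(u)-A(u,u')]+[A(u,u')-A(u',u)]+[A(u',u)-g(u')].$$
Square, multiply by $\min\{\pi(u),\pi(u')\}$, and sum over $u\sim u'$. The outer terms are bounded by (10) and the middle term by (11). □

We can now prove the main result. Its parameters refer to the original network.

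**Proposition 5.4** Let a Bayesian network with positive conditional probabilities and a number $0<\varepsilon\le1/2$ be given. Its controlled machine has two layers and $O(kq\tilde m+N\log(2\Delta))$ nodes. Here $\tilde m\le m^{1.3}$, and $\tilde m=m$ if all domain sizes are powers of two. For all evidence leaving $N'\ge1$ variables free, and all $0<T\le1$:

(a) The configurations encoded by states of maximal consensus are exactly the MAP states.

(b) In equilibrium, each configuration $u$ that agrees with the evidence is encoded with probability between $(1-\varepsilon)\pi_T(u)$ and $(1+\varepsilon)\pi_T(u)$.

(c) For every sequential process,
$$\gamma_{\rm par}(T)\ge\frac{N'}{K}\,\gamma_{\rm seq}(T),\qquad K=O\big(\Delta^4k^3q^3\log(2\Delta)\log q\big).$$

*Proof:* Apart from the $Ny$ additional ballast nodes, a variable in a clique with $m_a$ patterns accounts for $O(qm_a)$ control nodes. This gives the size. Part (a) follows from Lemmas 3.3 and 5.1.

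For an illegal state $s$, let $\varphi(s)$ be the result of a flip provided by Lemma 5.1. This flip multiplies $\mu$ by at least $n/\eta$, and each state has at most $n$ preimages. Thus Lemma 3.2 applies. As $\varphi$ fixes the feature nodes, the lemma also applies conditionally on each $u$. The probability of encoding $u$ is therefore between $1-\eta$ and $(1-\eta)^{-1}$ times $\tilde\pi(u)$. With Lemma 3.3, this proves (b).

For (c) we may assume $\gamma>0$. Lemmas 3.2 and 5.3 give
$$\gamma\operatorname{Var}_\mu f\le O(K_0)\sum\min\{\mu(s),\mu(s')\}(f(s)-f(s'))^2,\tag{12}$$
where the sum runs over the internal edges, the switching edges and the edges $\{s,\varphi(s)\}$.

In the first layer, take as groups the unclamped feature nodes of each variable, and the tests and ballast nodes with given $(i,t)$. In the second layer, take the pattern nodes of each clique, and the links with given $(i,t)$. Then $d_1\le\max\{\Delta,3\}$ and $d_2\le2k$.

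At any state, $O(q+kh+y)$ internal or switching edges flip a node of a given group $\alpha$. Indeed, the candidates in a group are of one of four kinds:

- $O(q)$ feature nodes;
- at most $kh$ coins;
- at most $h+1$ links;
- one test per arm, and the ballast of at most one link.

The edges of $\varphi$ that meet a state $s$ have total weight at most $(1+\eta)\mu(s)$ in (12). Along an edge that flips a node of $\alpha$, the function $\Pi_\alpha f$ is constant, so
$$(f(s)-f(s'))^2\le2\,Q_\alpha f(s)^2+2\,Q_\alpha f(s')^2.$$
Consequently (12) implies
$$\gamma\operatorname{Var}_\mu f\le O\big(K_0(q+kh+y)\big)\sum_\alpha\|Q_\alpha f\|^2.$$
Since $\gamma\le1$, Lemma 4.1 gives $\gamma_{\rm par}\ge\gamma/O(\Delta kK_0(q+kh+y))$. Finally, $h=O(\log q)$ and $q+kh+y=O(kq\log(2\Delta))$. □

The weights are explicit, and depend on neither the evidence nor the temperature. Their absolute values are at most a polynomial in $\Delta,k,q$ times $\ln(n/\varepsilon)+\max|V_a|$. Because $K$ does not depend on $T$, the Holley–Stroock cooling condition [12] carries over from the sequential process with the same constant.

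**Corollary 5.5** In the setting of Proposition 5.4, suppose that $\gamma_{\rm seq}(T)\ge ce^{-H/T}$ for all $T\le1$, where $c>0$ and $H\ge0$. Let $\Gamma>H$, and perform sweep $t$ at temperature $T(t)=\min\{1,\Gamma/\ln(t+2)\}$. Then, from any initial state, the probability that the machine encodes a MAP state tends to one.

*Proof:* In this proof the constants may depend on the machine, $c$ and $\Gamma$. Let $\nu_t$ be the equilibrium distribution of the first layer at $T(t)$. Let $X_t$ be the $\chi^2$ divergence from $\nu_t$ of the actual distribution after sweep $t$.

The consensus is bounded, so $\nu_{t-1}/\nu_t\le1+O(1/t)$. A sweep is positive semidefinite, so it multiplies the divergence by at most $1-\gamma_{\rm par}$. By (c), for some $c'>0$ and all large $t$,
$$X_t\le(1-c't^{-H/\Gamma})\big(X_{t-1}+O(1/t)(1+X_{t-1})\big).$$
Since $H/\Gamma<1$, it follows that $X_t\to0$. By (a), $\nu_t$ concentrates on encodings of MAP states. □

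## 6 Comparison with earlier mappings

The machine of [17] violates (c) already for one variable with two equally probable values. Its consensus is then $\lambda(b_1-b_2)(a_1-a_2)$ for some $\lambda>0$. A sweep leaves the feature vector $(1,0)$ with probability at most $4e^{-\lambda/T}$, and this vector has equilibrium probability at most $1/2$. The gap is therefore at most $8e^{-\lambda/T}$. The sequential heat-bath process has gap 1.

A second obstacle appears at a fixed temperature. Call a two-layer machine for a binary network *cliquewise* if it has the following form. Each free variable is a single node of the first layer. The other unclamped nodes are divided among the cliques. A node assigned to $C_a$ is joined only to clamped nodes, variables of $C_a$, and other nodes assigned to $C_a$. Giving every interaction its own hidden nodes, in the manner of [20, 6], produces machines of this form. Constructions that share nodes between cliques, such as [16], need not be cliquewise.

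**Proposition 6.1** For every $N'\ge2$ there is a binary network with $k=3$ and $\Delta=N'$, with evidence leaving $N'$ variables free, such that the following holds at $T=1$. The heat-bath process has gap at least $1/(2N')$. Every cliquewise machine, of any size, whose marginal is pointwise within a factor 2 of the posterior has gap $O(\sqrt{\Delta}\,2^{-\Delta/2})$.

*Proof:* Take $N'$ roots $X_i$, each with odds $1/(2N')$ of being 1. Give each pair of roots a child, which is observed to be 1. This observation has probability $\kappa^2/2$ if both parents are 1, and $1/2$ otherwise, where $\kappa=4^{-N'}$.

A heat-bath update sets a root to 1 with probability at most $1/(2N')$. Path coupling therefore contracts Hamming distance by the factor $1-1/(2N')$, which gives the stated gap [15, Chapters 13 and 14].

Now take a cliquewise machine. For a pair $i,j$, let $G_{xx'}(s)$ be the Boltzmann weight of a state $s$ of the nodes assigned to its clique, given $(X_i,X_j)=(x,x')$. Put $Z_{xx'}=\sum_sG_{xx'}(s)$, and define the unit vectors $v_{xx'}=\sqrt{G_{xx'}/Z_{xx'}}$.

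No arc joins $X_i$ to $X_j$, so $G_{10}G_{01}=G_{00}G_{11}$. The assumption on the marginal gives $Z_{00}Z_{11}\le16\kappa^2Z_{10}Z_{01}$. By Cauchy–Schwarz, $\langle v_{10},v_{01}\rangle\le4\kappa$. Hence
$$\langle v_{00},v_{10}\rangle\langle v_{00},v_{01}\rangle\le\big\|\tfrac12(v_{10}+v_{01})\big\|^2\le\tfrac12(1+4\kappa).\tag{13}$$

For root vectors $x,x'$, put $\rho(x,x')=\sum_s\sqrt{\mu(s\mid x)\mu(s\mid x')}$, where $s$ now ranges over the states of all other nodes. This is a product over the cliques of factors at most 1. Let $\mathbf 1_i$ be the root vector with a single 1 at position $i$. Multiplying (13) over all pairs shows that some $i$ satisfies
$$\rho(\mathbf 1_i,0)\le\big(\tfrac12(1+4\kappa)\big)^{(N'-1)/2}=O(2^{-N'/2}).$$
Also $\rho(\mathbf 1_i,\mathbf 1_j)\le4\kappa$ for $j\ne i$.

In equilibrium, a sweep starts at $x$ and ends at $x'$ with probability
$$\sum_s\mu(s)\mu(x\mid s)\mu(x'\mid s)\le\sqrt{\mu(x)\mu(x')}\,\rho(x,x').$$
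Vectors with two or more ones have total probability $O(\kappa^2)$, and $1/(8N')\le\mu(\mathbf 1_i)\le1/2$. Testing the gap on the indicator of $\mathbf 1_i$ gives the bound $O(\sqrt{N'}\,2^{-N'/2}+N'^2\kappa)$, as required. □

On the same networks, Proposition 5.4 gives the controlled machine a gap of $\Omega(1/(\Delta^4\log\Delta))$.

## 7 Conclusion and future work

A Bayesian network with positive probabilities can be mapped to one two-layer machine of polynomial size that serves all evidence and all temperatures $T\le1$. The machine preserves the MAP states, approximates the tempered posterior, and multiplies the spectral gap by at least $N'/K$.

The guarantee is relative: when sequential annealing is slow, the machine may be slow too, as the NP-hardness of the MAP problem [14] leads one to expect. Converting the gap into a mixing time from the worst initial state costs the usual factor of order $\ln(1/\min\mu)$ [15]. We have not optimized $K$, and make no claim about practical running times. It would be useful to determine the best power of $\Delta$, and whether $O(m)$ nodes suffice for such a guarantee.
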